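# Polynomial-Time Rates for Noisy Tensor Completion with a Sparse Canonical Polyadic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n_1\times n_2\times n_3$ tensor with $F$ canonical polyadic (CP) components whose third factor has $k$ nonzeros. A fraction $\gamma$ of its entries, $m$ on average, is observed in Gaussian noise. Jain, Gutierrez and Haupt showed that a combinatorial estimator has per-entry squared error of order $((n_1+n_2)F+k)/m$, up to logarithms. We give a polynomial-time estimator that pays only the additional term
$$\frac{\sqrt{n_1n_2}}{m}\,\min\big\{k,\;F\sqrt{n_3},\;F\sqrt k+\sqrt\gamma\,k\big\},$$
and we prove that every low-degree polynomial estimator must pay it. The sparse factor is arbitrary, and the two dense factors need only be well conditioned. In particular, long tensors can be completed efficiently at the degrees-of-freedom rate, from a number of entries per slice proportional to the sparsity rather than the rank. The same rate holds in a range of overcomplete and ill-conditioned cases.

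**Index Terms.** Noisy tensor completion, sparse CP decomposition, sparse factor models, semidefinite programming, low-degree polynomials.

## I. Introduction

A low-rank matrix can be estimated from a number of noisy entries close to its number of parameters, and this can be done efficiently. Sparse factor models have fewer parameters still, and so promise estimation from fewer entries [2]. Their guarantees, however, concern the global optimum of a combinatorial problem.

Jain, Gutierrez and Haupt [1] developed this theory for tensors $\underline X^*=[A,B,C]$ in which the factor $C$ is sparse. Each slice of such a tensor is a sparse combination of unknown rank-one matrices. They bounded the error of a complexity-regularized likelihood estimate in terms of the degrees of freedom
$$\Psi_0=(n_1+n_2)F+k,$$
and proposed an ADMM heuristic whose convergence they left open. We ask what error an efficient algorithm can guarantee in this model, and when it is as small as $\Psi_0/m$.

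### A. Our Contributions

We show that efficient estimation is governed by
$$\Psi=\Psi_0+\sqrt{n_1n_2}\;\Phi,\qquad \Phi=\min\big\{k,\;F\sqrt{n_3},\;F\sqrt k+\sqrt\gamma\,k\big\}. \tag{1}$$
Theorem 1 gives a polynomial-time estimator with error $\Psi/m$, up to logarithms. It makes no assumption on the support pattern, rank or conditioning of $C$, or on the signal strength. Theorem 2 gives a matching lower bound for low-degree estimators. For well-conditioned dense factors, both theorems cover all dimensions, sparsity levels and sampling rates.

As a consequence, the rate of [1] is attained in polynomial time whenever $k\ge F\sqrt{n_1n_2n_3}$. The algorithm does not recover the factors, which need not be identifiable. It learns a linear filter by a semidefinite program whose constraints force the filtered noise to have small spectral norm. Singular value truncation then does the work of sparse coding.

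### B. Relation with existing works

The statistical theory of sparse factor completion is developed in [1]–[4], without polynomial-time error guarantees. Nguyen, Soni and Hegde [5] learn dictionaries from incomplete data efficiently. They assume random sparse codes and some fully observed signals. For unstructured dictionaries, arbitrary supports are a recognized difficulty even with complete data [6].

For $n\times n\times n$ tensors without sparsity, Barak and Moitra [7] identified the $n^{3/2}$ barrier and obtained error decaying as $m^{-1/2}$. In the noiseless symmetric case, Montanari and Sun [8] obtained squared error decaying as $m^{-2/3}$ for $F\le n^{3/4}$, and as $m^{-2/5}$ for random overcomplete tensors. Foster and Risteski [9] obtained $F^2n^{3/2}/m$ in an agnostic setting, with all three factors orthogonal. With $k=Fn$, our bound is $Fn^{3/2}/m$, with an arbitrary third factor and including overcomplete ranks. Exact noiseless recovery [10], [11] and estimation of strong signals [12] are different goals from the uniform bounds studied here. Low-degree bounds for fully observed sparse tensor PCA appear in [13], [14].

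We use several known ideas:

- subspace estimation from Gram matrices, and the tensor contraction in our overcomplete program, follow [8] (see also [7]);
- the convex relaxation of projections is the Fantope [17];
- searching for approximate linear relations among slices is in the spirit of [18];
- spectral truncation follows [19], and screening by energy follows [20];
- our lower bound applies the cumulant inequality of Schramm and Wein [15] to a mixture prior, as [16] does for clustering.

### C. Outline

Section II describes the model, Section III states the results, and Section IV gives the algorithms. Section V discusses what remains open. Proofs are in the Appendix.

### D. Notation

Tensors are underlined, and $[A,B,C]=\sum_{f=1}^F a_f\circ b_f\circ c_f$. The slices of $\underline X$ are $X_1,\dots,X_{n_3}\in\mathcal H:=\mathbb R^{n_1\times n_2}$, and $X_{(i)}$ is its mode-$i$ unfolding. The Euclidean and spectral norms are both written $\|\cdot\|$. Without loss of generality $n_1\ge n_2$. We put
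$$N=n_1n_2n_3,\quad n=\sqrt{n_1n_2},\quad k_0=\min\{k,n_3\},\quad L=\log(3N).$$
The letter $c$ denotes positive absolute constants, and $x\lesssim y$ means $x\le cL^cy$.

A positive semidefinite operator on $\mathcal H$ can be written $\Sigma=\sum_tU_t\otimes U_t$, where $(U\otimes U)M=\langle U,M\rangle U$. We call it *$K$-spread* if
$$\sum_tU_tU_t^T\preceq KI\quad\text{and}\quad\sum_tU_t^TU_t\preceq KI .$$
These sums are the partial traces of $\Sigma$. They are linear and monotone in $\Sigma$.

## II. Problem Setup

### A. Data model

Let $1\le F\le k\le Fn_3$. We assume $\underline X^*=[A,B,C]$ with $\|C\|_0\le k$ and $\|\underline X^*\|_\infty\le X_{\max}$. We consider three classes, with a parameter $\kappa\ge1$.

- **(W) Well conditioned.** Here $F\le n_2$, and $A$ and $B$ have full column rank and condition number at most $\kappa$.
- **(O) Overcomplete.** Here $n_1=n_2=n$, $n/2\le F\le n^2$ and $n_3\le n^2$. The columns of $A$ and $B$ have unit norm, $\|A\|^2,\|B\|^2\le\kappa F/n$, and $|\langle a_f,a_g\rangle\langle b_f,b_g\rangle|\le\kappa/n$ for $f\ne g$.
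- **(U) Unrestricted factors.** Here $F\le n_2$, $F^4\le N$ and $n_3\le n^2$. The factors $A$ and $B$ are arbitrary, and we set $\kappa=1$.

With high probability, Gaussian factors satisfy (W) with constant $\kappa$ when $F\le n_2/2$. In the range of (O), their normalized versions satisfy (O) with $\kappa=O(L)$.

### B. Observation setup

Each index belongs to the sample $S$ independently with probability $\gamma=m/N$. For $e\in S$ we observe $Y_e\sim\mathcal N(X^*_e,\sigma^2)$, independently across entries.

### C. Estimation procedures

Estimators may use $F,k,\kappa,\sigma,\gamma$ and $X_{\max}$. Their risk is
$$\mathcal R(\hat{\underline X},\underline X^*)=\frac1N\,\mathbb E\|\hat{\underline X}-\underline X^*\|_F^2 .$$
As usual, we treat singular value decompositions and bounded semidefinite programs as solvable in polynomial time.

An estimator has *degree $D$* if, for each $S$, its entries are polynomials of degree at most $D$ in $Y_S$. The coefficients may depend arbitrarily on $S$. Failure of polylogarithmic degree is standard evidence of computational hardness [15]. It is not a proof that all polynomial-time algorithms fail.

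## III. Main result

**Theorem 1.** *For each of the classes (W), (O) and (U), there is a randomized polynomial-time estimator such that every $\underline X^*$ in the class satisfies*
$$\mathcal R(\hat{\underline X},\underline X^*)\lesssim\kappa^6\min\left\{X_{\max}^2\frac{k_0}{n_3},\;(\sigma^2+X_{\max}^2)\frac{\Psi}{m}\right\}.$$

*Proof.* See Appendix VI-A. ∎

The first term is the error of the zero estimate. The next theorem shows that both terms are needed.

**Theorem 2.** *Let $b=\min\{\sigma,X_{\max}\}$, $D\ge1$ and $\Lambda=c_0DL$, where $c_0$ is a sufficiently large absolute constant.*

*(i) Over (W) with $\kappa\ge3$, and over (U), every estimator satisfies*
$$\sup_{\underline X^*}\mathcal R\gtrsim\min\left\{b^2\frac{k_0}{n_3},\;\sigma^2\frac{\Psi_0}{m}\right\}.$$

*(ii) Over these two classes, and over (O) with $\kappa\ge\Lambda$, every estimator of degree $D$ satisfies*
$$\sup_{\underline X^*}\mathcal R\ge c\,\Lambda^{-16}\min\left\{b^2\frac{k_0}{n_3},\;\sigma^2\frac{\Psi}{m}\right\}.$$

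*Proof.* See Appendix VI-C. ∎

Theorems 1 and 2(ii) match up to logarithms when $\sigma\gtrsim X_{\max}$ and $\kappa,D$ are polylogarithmic. Part (i) is a tensor analogue of the matrix bounds in [3]. It shows that $\Psi/\Psi_0$ measures the gap between efficient and unrestricted estimation.

### A. Square slices

**Corollary 1.** *Consider (W) with fixed $\kappa$, $n_1=n_2=n$, $\sigma=X_{\max}$ and $k=sn_3$, where $s\ge1$. Risk $\varepsilon\sigma^2$ is attained in polynomial time once the expected number of observed entries per slice exceeds a polylogarithmic multiple of*
$$\frac1\varepsilon\left(s+\min\Big\{ns,\;\frac{nF}{\sqrt{n_3}}\Big\}\right).$$
*Moreover, $\Psi/\Psi_0$ equals $1+\min\{k/F,\ \sqrt{n_3},\ n,\ nF/(s\sqrt{n_3})\}$ up to absolute constants.*

*Proof.* See Appendix VI-E. ∎

**Remark 1.** If $n_3\ge(nF/s)^2$, about $s$ entries per slice suffice. Completing slices separately needs about $ns$. Ignoring sparsity needs about $F$ at best, by Theorem 2(i) with $k=Fn_3$. The gap opens as $n_3$ grows and then closes again.

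**Remark 2.** The bound of [1] decays as $\gamma^{-1}$. When $\sqrt\gamma\,kn$ dominates (1), the efficient rate decays only as $\gamma^{-1/2}$. An example is $n_1=n_2=n_3=n$, $F=1$, $k=\sqrt n$ and $\gamma\ge n^{-1/2}$. So for efficient estimation, subsampling is not equivalent to multiplying the noise variance by $1/\gamma$.

**Remark 3.** In class (W), Algorithm 1 below also handles approximately sparse factors. For arbitrary $C$, its squared error bound increases only by $c\min_{\|C'\|_0\le k}\|[A,B,C-C']\|_F^2$, because sparsity enters its analysis only through inequality (8).

## IV. The Algorithmic framework

**Sample splitting.** Let $p=1-(1-\gamma)^{1/4}\in[\gamma/4,\gamma]$. For $e\in S$, draw four independent Bernoulli($p$) variables $\xi_e^{(t)}$ conditioned on not all being zero. For $e\notin S$, set them to zero. Put $Y_e^{(t)}=Y_e+2\sigma(g_e^{(t)}-\bar g_e)$, where the $g_e^{(t)}$ are fresh standard Gaussians and $\bar g_e$ is their average over $t$.

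A covariance calculation shows that this gives four independent samples, each with rate $p$ and noise variance $4\sigma^2$. We reserve one, $(\xi^{(0)},Y^{(0)})$, for screening. From the others we form $\underline Z,\underline Z',\underline Z''$, with entries $\xi_e^{(t)}Y_e^{(t)}/p$.

For matrices $Z,Z'$, let $\Pi_r(Z,Z')$ project onto the top $r$ eigenvectors of $ZZ'^T+Z'Z^T$. It is the identity if $r$ exceeds the dimension. For block-diagonal matrices, we choose eigenvectors supported on single blocks.

**The filter.** All slices lie in $V=\operatorname{span}\{a_fb_f^T\}$, and their ranks sum to at most $k$. We look for a spread operator $P$ that nearly fixes them. In class (W) we locate $V$ through matrices $U$ that make every $U^TX_l^*$ symmetric. Write $U\wedge M=U^TM-M^TU$. For $\Sigma=\sum_tU_t\otimes U_t$ and a symmetric $n_1\times n_1$ matrix $R$, define
$$Q(M,M')=\sum_t\langle U_t\wedge M,U_t\wedge M'\rangle+\langle M,(I-R)M'\rangle .$$
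This is affine in $(\Sigma,R)$, so the following is a semidefinite program:
$$\begin{aligned}\min_{P,\Sigma,R}\quad&\sum_lQ(Z_l,Z_l')\\
\text{subject to}\quad&\Sigma\succeq0,\quad\operatorname{tr}\Sigma\le\kappa^2F,\quad0\preceq R\preceq I,\quad\operatorname{tr}R\le F,\\
&0\preceq P\preceq I,\quad P\text{ is }\kappa^4\text{-spread},\\
&\langle M,(I-P)M\rangle\le Q(M,M)\quad\text{for all }M\in\mathcal H .\end{aligned}\tag{2}$$
In class (O) we use the partial transpose $\Sigma^\sharp M=\sum_tU_tM^TU_t$. With $K=\kappa F/n$, the program is
$$\begin{aligned}\max_{P,\Sigma}\quad&\sum_l\langle Z_l,PZ_l'\rangle\\
\text{subject to}\quad&0\preceq P\preceq I,\quad\operatorname{tr}P\le F,\quad\Sigma\succeq0\text{ is }K\text{-spread},\quad\|P-\Sigma^\sharp\|_F\le K .\end{aligned}\tag{3}$$

**Algorithm 1 (filtering).** If $p\sqrt N<1$, return zero. Otherwise, in class (W):

- **S1:** Solve (2) to obtain $\hat P$, and put $G_{ij}=\hat P(e_ie_j^T)$.
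- **S2:** Obtain $H_{ij}$ from $G_{ij}$ by zeroing the singular values above $\eta=\kappa^2\sqrt p$. Put $W_l=\sum_{ij}Z''_{ijl}H_{ij}$.
- **S3:** Keep the $k$ largest singular values among all the $W_l$, and return the resulting slices.

In class (O), solve (3) and return the slices $\hat PZ_l''$. In class (U), multiply $\underline Z''$ along each mode $i$ by $\Pi_F(Z_{(i)},Z'_{(i)})$.

**Algorithm 2 (slice compression).** If $pn<1$, return zero. Otherwise:

- **S1:** Compute $\Pi_k(\bigoplus_lZ_l^T,\bigoplus_lZ_l'^T)=\bigoplus_lO_lO_l^T$, where each $O_l$ has orthonormal columns.
- **S2:** Compute the best approximation $(\hat M_1\cdots\hat M_{n_3})$ of rank at most $F$ to the matrix $(Z_1''O_1\cdots Z''_{n_3}O_{n_3})$. Return the slices $\hat M_lO_l^T$.

**Algorithm 3 (screening).** Compute $T_l=\sum_{ij}\xi^{(0)}_{ijl}\big((Y^{(0)}_{ijl})^2-4\sigma^2\big)$. Run Algorithm 1 on the $k$ slices with largest $T_l$, and set the other slices to zero.

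The estimator of Theorem 1 is zero if the first term of that bound is the smaller. Otherwise it is Algorithm 1 if $\Phi=F\sqrt{n_3}$, Algorithm 2 if $\Phi=k$, and Algorithm 3 in the remaining case.

## V. Conclusion and Future Directions

We have given an efficient estimator for sparse CP completion and a matching low-degree lower bound. For well-conditioned dense factors, they determine within the low-degree framework when the rate of [1] is attainable, and how much is lost otherwise.

The bound of [1] allows arbitrary bounded factors at every rank. We cover such factors only in the range (U), and overcomplete factors only when $n_3\le n_1n_2$. The remaining ranges are open, as are non-Gaussian noise, sharp rates for $\sigma\ll X_{\max}$, and models with several sparse factors.

## VI. Appendix

### A. Proof of Theorem 1

Write $\underline X$ for $\underline X^*$. Put $\underline E=\underline Z-\underline X$, and define $\underline E',\underline E''$ likewise. Let $\nu=4\sigma^2+X_{\max}^2$ and $v=\nu/p$, so that $v/N\le4\nu/m$. The entries of the three error tensors are independent and centered, with
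$$\mathbb EE_e^2\le\mathbb EZ_e^2\le v,\qquad\mathbb E\max_eE_e^2\lesssim v/p .$$
The theorem rests on the following lemma, proved in Appendix VI-B.

**Lemma 1.** *In each class, Algorithm 1 satisfies $\mathbb E\|\hat{\underline X}-\underline X\|_F^2\lesssim\kappa^6v\,(F\sqrt N+n_1F+k)$.*

**Tools.** By [21, Theorem I], independent centered random matrices $S_t$ of dimensions at most $N^c$ satisfy
$$\mathbb E\Big\|\sum_tS_t\Big\|^2\lesssim\Big\|\sum_t\mathbb ES_tS_t^T\Big\|+\Big\|\sum_t\mathbb ES_t^TS_t\Big\|+\mathbb E\max_t\|S_t\|^2 .\tag{4}$$
In particular, for deterministic matrices $H_e$,
$$\mathbb E\Big\|\sum_eE_eH_e\Big\|^2\lesssim v\left(\Big\|\sum_eH_eH_e^T\Big\|+\Big\|\sum_eH_e^TH_e\Big\|+\frac1p\max_e\|H_e\|^2\right).\tag{5}$$

Arrange distinct entries of $\underline X$ in a block-diagonal matrix $M$ with blocks of size $d_1\times d_2$. Arrange $Z,Z',E,E'$ in the same way. We claim that
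$$\mathbb E\|EE'^T\|\lesssim v\big(\sqrt{d_1d_2}+d_1+1/p\big),\tag{6}$$
and that if $\operatorname{rank}M\le r$, then
$$\mathbb E\|(I-\Pi_r(Z,Z'))M\|_F^2\lesssim vr\big(\sqrt{d_1d_2}+d_1+1/p\big).\tag{7}$$

For (6), write $EE'^T=\sum_ju_ju_j'^T$ as a sum over columns. Both variance terms in (4) are at most $v^2d_1d_2$. Applying (5) to $\bigoplus_ju_j$ gives $\mathbb E\max_j\|u_j\|^2\lesssim v(d_1+1/p)$. By independence, the last term of (4) is at most the square of this.

For (7), let $\hat\Pi=\Pi_r(Z,Z')$ and $\Delta=(I-\hat\Pi)M$. Let $\Pi$ be a projection of the same rank with $\Pi M=M$. Expanding $\langle\hat\Pi-\Pi,ZZ'^T\rangle\ge0$ gives
$$\|\Delta\|_F^2\le|\langle\Delta,E+E'\rangle|+2r\|EE'^T\| .$$
The matrix $\Delta$ is block diagonal with rows in the row space of $M$. It therefore lies in a fixed space of dimension at most $d_1r$. The projection of $E+E'$ on that space has expected squared norm at most $2vd_1r$. Together with (6), this gives (7).

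Finally, suppose $\operatorname{rank}M\le r$ and $\hat M$ is a best rank-$r$ approximation of $M+M_1+M_2$. Then $\|\hat M-M\|_F^2\le2\langle M_1+M_2,\hat M-M\rangle$, so
$$\|\hat M-M\|_F\le2\|M_1\|_F+2\sqrt{2r}\,\|M_2\| .\tag{8}$$

**The three cases.** At most $k_0$ slices are nonzero, which gives the bound for the zero estimate. If $\Phi=F\sqrt{n_3}$, Lemma 1 gives the result.

Suppose $\Phi=k$. If $pn<1$, then $\|\underline X\|_F^2\le X_{\max}^2n^2k\le vnk$. Otherwise, since $\sum_l\operatorname{rank}X_l\le k$, inequality (7) gives
$$\mathbb E\sum_l\|X_l-X_lO_lO_l^T\|_F^2\lesssim vnk .$$
Condition on the $O_l$. The matrix $(X_lO_l)_l$ has at most $k$ columns and rank at most $\min\{F,n_1\}\le n$. By (5), the noise $(E_l''O_l)_l$ has expected squared spectral norm $\lesssim v(n_1+k+1/p)$. By (8), the total squared error of Algorithm 2 is $\lesssim v(nk+n_1F)$.

In the remaining case, $F^2\le k<n_3$. Every subtensor of $k$ slices then belongs to the same class with $n_3$ replaced by $k$. For (U), this uses $F^4\le n^2k$. Screening is independent of the other samples, so Lemma 1 bounds the error on the retained slices by $\kappa^6v(Fn\sqrt k+n_1F+k)$, up to logarithms.

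It remains to bound the discarded slices. Let $\delta_T=\max_l\big|T_l-p\|X_l\|_F^2\big|$. Each summand of $T_l$ has mean $pX_e^2$ and variance at most $2p\nu^2$. Applying (4) to diagonal matrices gives $\mathbb E\delta_T\lesssim\nu(n\sqrt p+1)$. If a nonzero slice $l$ is discarded, then some zero slice is retained, and hence $p\|X_l\|_F^2\le2\delta_T$. The discarded slices thus contribute at most $2k\,\mathbb E\delta_T/p\lesssim vk(n\sqrt\gamma+1)$. ∎

### B. Proof of Lemma 1

If $p\sqrt N<1$, then $\|\underline X\|_F^2\le vpN\le v\sqrt N$. So assume $p\sqrt N\ge1$, and put $\tau=v(\sqrt N+n_1)$. Define $\mathcal BU=\sum_lE_lU^TE_l'$. Then
$$\mathbb E\|E_{(1)}E_{(1)}'^T\|+\mathbb E\|\mathcal B\|\lesssim\tau .\tag{9}$$
The first term is bounded by (6). For the second, apply (4) to the sum over $l$. We have $\mathbb E\|E_lU^TE_l'\|_F^2\le v^2n^2\|U\|_F^2$, and the adjoint $U\mapsto E_l'U^TE_l$ obeys the same bound. Also $\mathbb E\max_l\|E_l\|^2\lesssim v(n_1+1/p)$, by (5).

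#### Class (W)

Rescale so that the singular values of $A$ and $B$ lie in $[1,\kappa]$. We use the following fact twice:

$(*)$ If vectors $T_t$ have Gram matrix $\succeq I$, then the projection onto their span is $\preceq\sum_tT_t\otimes T_t$.

*Step 1: a feasible point.* Let $P^*$ project onto $V$, and let $R^*$ project onto the column space of $A$. Let $\tilde a_f$ be the columns of $A(A^TA)^{-1}$, and put
$$U_f=\kappa\,\tilde a_fb_f^T/\|b_f\|,\qquad\Sigma^*=\sum_fU_f\otimes U_f .$$
Since $\|\tilde a_f\|\le1$, we have $\operatorname{tr}\Sigma^*\le\kappa^2F$. The matrices $a_fb_f^T=Ae_fe_f^TB^T$ have Gram matrix $\succeq I$. By $(*)$, $P^*\preceq\sum_f(a_fb_f^T)\otimes(a_fb_f^T)$, so $P^*$ is $\kappa^4$-spread.

For $M\in\mathcal H$, let $w_f=M^T\tilde a_f$. Then $R^*M=\sum_fa_fw_f^T$ and $\|U_f\wedge M\|_F^2=2\kappa^2\operatorname{dist}(w_f,\mathbb Rb_f)^2$. Hence
$$\operatorname{dist}(M,V)^2\le\|(I-R^*)M\|_F^2+\kappa^2\sum_f\operatorname{dist}(w_f,\mathbb Rb_f)^2\le Q(M,M).$$
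So $(P^*,\Sigma^*,R^*)$ is feasible. For $M=X_l$ we have $w_f=C_{lf}b_f$ and $R^*X_l=X_l$. Thus $J:=\sum_lQ(X_l,X_l)$ vanishes at this point.

*Step 2: a basic inequality.* For a tensor $\underline M$, define $\mathcal D_MU=(U\wedge M_l)_l$. Let $\hat J$ be the objective of (2), and let $\bar E=E+E'$. Then
$$\begin{aligned}\hat J-J-\langle\underline E,\underline E'\rangle={}&\sum_t\langle\mathcal D_XU_t,\mathcal D_{\bar E}U_t\rangle+\langle(I-R)X_{(1)},\bar E_{(1)}\rangle\\&+\sum_t\langle U_t,\mathcal D_E^T\mathcal D_{E'}U_t\rangle-\langle R,E_{(1)}E_{(1)}'^T\rangle .\end{aligned}$$
Let $\Gamma$ project onto a fixed space containing the range of $\mathcal D_X$. Let $\Gamma_1$ project onto the row space of $X_{(1)}$. Use $xy\le(x^2+y^2)/2$ and $(I-R)^2\preceq I-R$. At every feasible point, the right side then has absolute value at most $J/2+\zeta$, where
$$\zeta=\kappa^2F\big(\|\Gamma\mathcal D_{\bar E}\|^2+\|\mathcal D_E^T\mathcal D_{E'}\|\big)+\|\bar E_{(1)}\Gamma_1\|_F^2+F\|E_{(1)}E_{(1)}'^T\| .$$
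Comparison with the point of Step 1 gives $J\le4\zeta$ at the optimum. The last constraint of (2) now yields
$$\sum_l\|(I-\hat P)X_l\|_F^2\le4\zeta .\tag{10}$$

*Step 3: bounding $\zeta$.* Direct calculation gives $\mathcal D_E^T\mathcal D_{E'}U=2E_{(1)}E_{(1)}'^TU-2\mathcal BU$, which is controlled by (9). Also $\mathbb E\|\bar E_{(1)}\Gamma_1\|_F^2\le2vn_1F$.

To choose $\Gamma$, extend $B$ to a square matrix $\bar B$ by an orthonormal basis of the complement of its column space. Put $c_f=0$ for $f>F$. For $f<g\le n_2$, let
$$T_{fg}=(b_gb_f^T-b_fb_g^T)/\sqrt2 .$$
Consider the tensors $T_{fg}\circ z$, where $z$ runs over an orthonormal basis of $\operatorname{span}\{c_f,c_g\}$, and let $\Gamma$ project onto their span. We have
$$\mathcal D_XU=\sum_f(y_fb_f^T-b_fy_f^T)\circ c_f,\qquad y_f=U^Ta_f .$$
Expanding $y_f$ in the columns of $\bar B$ shows that the span contains the range of $\mathcal D_X$.

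These tensors are the image of an orthonormal family under multiplication by $\bar B$ along the first two modes. So $(*)$ applies. For antisymmetric $T$, we have $\langle T,U\wedge M\rangle=2\langle UT,M\rangle$. Write $\mathcal D_e$ for the operator associated with the basis tensor at index $e$. Since each pair $f<g$ has at most two vectors $z$,
$$\begin{aligned}\sum_e\|\Gamma\mathcal D_eU\|_F^2&\le8\sum_{f<g}\|UT_{fg}\|_F^2\\&\le8\kappa^2\sum_{f<g}\big(\|Ub_f\|^2+\|Ub_g\|^2\big)\le8\kappa^4n_2\|U\|_F^2 .\end{aligned}$$
For $e=(i,j,l)$, the adjoint is $\mathcal D_e^T\underline T=e_ie_j^T(T_l^T-T_l)$. Hence $\sum_e\mathcal D_e\mathcal D_e^T\preceq4n_1I$ and $\|\mathcal D_e\|\le2$. By (5), $\mathbb E\|\Gamma\mathcal D_E\|^2\lesssim\kappa^4\tau$. Altogether, $\mathbb E\zeta\lesssim\kappa^6F\tau$.

*Step 4: the filtered noise.* Condition on $\hat P$. Since $\sum_{ij}G_{ij}\otimes G_{ij}=\hat P^2\preceq\hat P$, we have
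$$\sum_{ij}G_{ij}G_{ij}^T\preceq\kappa^4I,\qquad\sum_{ij}G_{ij}^TG_{ij}\preceq\kappa^4I .$$
The same bounds hold for the $H_{ij}$. Now decompose
$$W_l-X_l=-(I-\hat P)X_l-\sum_{ij}X_{ijl}(G_{ij}-H_{ij})+\sum_{ij}E''_{ijl}H_{ij}.$$
The nonzero singular values of $G_{ij}-H_{ij}$ exceed $\eta$. So for unit vectors $u,w$,
$$|u^T(G_{ij}-H_{ij})w|\le\eta^{-1}\|G_{ij}^Tu\|\,\|G_{ij}w\| .$$
By Cauchy–Schwarz, the second term has spectral norm at most $X_{\max}\kappa^4/\eta\le\kappa^2\sqrt v$. For the third term, apply (5) to the direct sum over $l$. Its expected squared spectral norm is $\lesssim v(\kappa^4+\eta^2/p)=2\kappa^4v$.

The matrix $\bigoplus_lX_l$ has rank at most $k$. So (8) and (10) bound the squared error by $\kappa^6F\tau+\kappa^4vk$, up to logarithms.

#### Class (O)

Let $P^*$ project onto $V$, and let $\Sigma^*=\sum_f(a_fb_f^T)\otimes(a_fb_f^T)$. This operator is $K$-spread and equals $(\Sigma^*)^\sharp$. Its range is $V$, and its nonzero eigenvalues are those of the Gram matrix $G$ of the $a_fb_f^T$. Hence $\|P^*-\Sigma^*\|_F\le\|I-G\|_F\le K$, and the pair is feasible.

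Put $\Xi=\sum_l(Z_l\otimes Z_l'-X_l\otimes X_l)$. Optimality gives
$$\sum_l\|(I-\hat P)X_l\|_F^2\le2\sup_{\text{feasible }P}|\langle P,\Xi\rangle| .$$
Each of the $n^4$ entries of $\Xi$ is centered with variance at most $n_3v^2$. The part $P-\Sigma^\sharp$ therefore contributes at most $K\,\mathbb E\|\Xi\|_F\le\kappa Fv\sqrt N$. The remaining part is
$$\langle\Sigma^\sharp,\Xi\rangle=\sum_t\langle U_t,(\mathcal B+\mathcal M_E+\mathcal M_{E'})U_t\rangle,\qquad\mathcal M_EU=\sum_lX_lU^TE_l .$$
Since $\operatorname{tr}\Sigma\le\kappa F$, the term $\mathcal B$ contributes $\lesssim\kappa F\tau$.

For $\mathcal M_E$, put $\omega=vnn_3$ and define
$$\Omega U=\Big(\sum_lX_lX_l^T\Big)U+U\Big(\sum_lX_l^TX_l\Big)+\omega U .$$
As $\Sigma$ is $K$-spread and $\|\underline X\|_F^2\le vN$,
$$\sum_t\langle U_t,\Omega U_t\rangle\le K(2\|\underline X\|_F^2+\omega n)\le3\kappa F\omega .$$
The operators $\mathcal M_eU=X_lU^Te_ie_j^T$ satisfy
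$$\sum_e\mathcal M_e^T\mathcal M_e\preceq n\Omega,\qquad\sum_e\mathcal M_e\mathcal M_e^T\preceq n\Omega,\qquad\|\mathcal M_e\|^2\le n^2vp .$$
Since $\Omega\succeq\omega I$, inequality (5) gives
$$\mathbb E\|\Omega^{-1/2}\mathcal M_E\Omega^{-1/2}\|^2\lesssim v\left(\frac n\omega+\frac{n^2v}{\omega^2}\right)\le\frac2{n_3}.$$
Thus $\mathcal M_E$ and $\mathcal M_{E'}$ contribute $\lesssim\kappa F\omega/\sqrt{n_3}=\kappa Fv\sqrt N$. Finally, the filtered noise satisfies $\mathbb E\sum_l\|\hat PE_l''\|_F^2\le vFn_3\le vF\sqrt N$.

#### Class (U)

Each unfolding has rank at most $F$. By (7) and the triangle inequality, the three projections change $\underline X$ by $\lesssim vF(\sqrt N+n_1+n_3)$ in expected squared norm. The projected noise contributes at most $vF^3$. In this class both $n_3$ and $F^2$ are at most $\sqrt N$, which completes the proof. ∎

### C. Proof of Theorem 2

Scale so that $\sigma=1$. We work with the total squared error $N\mathcal R$. Put
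$$F_*=\max\{1,\lfloor F/\Lambda\rfloor\},\qquad r_*=\min\{F_*,n_2,\lfloor k/k_0\rfloor\}.$$
Then $F_*\ge F/(2\Lambda)$. Either $r_*k_0\ge k/(2\Lambda)$, or we are in class (O) and $r_*=n$.

**Membership in the class.** In every prior below, $A$ and $B$ have independent uniform sign entries, and at most $F_*$ columns are used. Independently, each row of $C$ has at most $r$ nonzeros, of magnitude $\theta$, with $\theta^2r\Lambda\le b^2$. By Hoeffding's inequality, $\|\underline X\|_\infty\le X_{\max}$ except with probability $2Ne^{-\Lambda/2}$.

By [22, Theorem 5.39], the singular values of a $d\times d'$ sign matrix with $d\ge d'$ lie within $c\sqrt{d'}+t$ of $\sqrt d$, except with probability $2e^{-ct^2}$.

In (W) and (U), either $F_*=1$ or $n_2\ge\Lambda F_*$. So, except with probability $4e^{-c\Lambda}$, the used columns of the factor with $n_i$ rows have singular values in $[\sqrt{n_i}/2,3\sqrt{n_i}/2]$. Padding with orthogonal columns of norm $\sqrt{n_i}$ keeps the condition numbers at most 3.

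In (O), draw all $F$ columns and normalize them. The same singular value bound and Hoeffding's inequality give the required conditions with $\kappa=\Lambda$.

Sparsity is checked below. With it, each prior lies in the class except with probability $e^{-c\Lambda}$, where $c$ does not depend on the large constant $c_0$.

**Part (i).** Take $D=1$ and $r=r_*$. Give each of $k_0$ rows of $C$ exactly $r$ nonzeros with independent signs, assigning the $F_*$ columns cyclically. Then $\|C\|_0=rk_0\le k$. Since $rk_0\ge F_*$, the column supports are within a factor 2 of their average size. Put $\mathcal E=\theta^2n^2rk_0$.

Condition either on $(A,B)$ or on $(B,C)$. Then $\underline X=\sum_{t=1}^d\omega_t\underline T_t$ with independent signs $\omega_t$, where $d=rk_0$ or $d=n_1F_*$ respectively. In both cases $\|\underline T_t\|_F^2\le2\mathcal E/d$. When $B^TB\succeq n_2I/4$, the Schur product theorem shows that the Gram matrix of the $\underline T_t$ is at least $\mathcal E/(8d)$ times the identity.

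Choose $\mathcal E=\min\{d/(8\gamma),b^2n^2k_0/\Lambda\}$. Flipping one sign changes the law of the data by Kullback–Leibler divergence $2\gamma\|\underline T_t\|_F^2\le1/2$. By Pinsker's inequality, every guess of $\omega_t$ errs with probability at least $1/4$. Projecting an estimate onto the span of the $\underline T_t$ now shows that its Bayes error is at least $c\mathcal E$.

We may assume that the estimate lies in the smallest centered ball containing the prior's support. Its loss is then at most $4N\mathcal E$, so tensors outside the class contribute negligibly. The two choices of $d$ prove (i).

**Part (ii).** We use the following prior, with parameters $r,F_0,n_0,\rho,\theta$. The tensor is a sum of $r$ independent layers. Each layer has its own $F_0$ columns of $A$ and $B$, and has entries
$$\theta\,\epsilon_l\,A_{i,z_l}B_{j,z_l}\qquad(l\le n_0).$$
Its other slices are zero. The labels $z_l$ are uniform on $\{1,\dots,F_0\}$. Each $\epsilon_l$ is a uniform sign with probability $\rho$ and is zero otherwise. All these variables are independent. Put
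$$q=\rho/F_0,\quad w=\max\{1,q^2n_0\},\quad\delta=\tfrac14(D+1)^{-14},\quad\mathcal E=\mathbb E\|\underline X\|_F^2=\theta^2n^2r\rho n_0 .$$

**Lemma 2.** *Suppose $r\le n$, $\theta^2\le\delta$ and $\gamma\theta^2n\sqrt w\le\delta$. Suppose also that either $\rho=1$, or both $r=1$ and $\gamma\theta^4n^2\le\delta^2$. Then every estimator of degree $D$ has Bayes error at least $2\mathcal E/3$.*

The proof is in Appendix VI-D. We apply the lemma twice.

*First prior.* Take $\rho=1$, $n_0=k_0$, $r=r_*$, $F_0=\lfloor F_*/r\rfloor$ and
$$\theta^2=\delta\min\left\{\frac{b^2}{r\Lambda},\;\frac1{\gamma n\sqrt w}\right\}.$$
The sparsity is $rk_0\le k$. With $\Phi_1=\min\{k,F\sqrt{k_0}\}$,
$$\mathcal E=\delta\min\left\{\frac{b^2n^2k_0}\Lambda,\;\frac{nrk_0}\gamma,\;\frac{nrF_0\sqrt{k_0}}\gamma\right\}\ge\frac{\delta}{4\Lambda}\min\left\{b^2n^2k_0,\;\frac{n\Phi_1}\gamma\right\}.\tag{11}$$
If $r=n$, the inequality holds because the middle term is at least $b^2n^2k_0$.

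*Second prior.* Suppose $\Lambda\le k<n_3$. Take $r=1$, $F_0=F_*$, $n_0=n_3$, $\rho=k/(2n_3)$ and
$$\theta^2=\delta\min\left\{\frac{b^2}\Lambda,\;\frac1{\gamma n\sqrt w},\;\frac1{n\sqrt\gamma}\right\}.$$
By the Chernoff bound, the sparsity exceeds $k$ with probability at most $e^{-k/6}$. With $\Phi_2=\min\{F\sqrt{n_3},\sqrt\gamma\,k\}$,
$$\mathcal E\ge\frac\delta{2\Lambda}\min\left\{b^2n^2k_0,\;\frac{n\Phi_2}\gamma\right\}.\tag{12}$$

*Restriction to the class.* A polynomial estimator could have very large error on rare tensors outside the class. We rule this out. Let $h$ be its expected squared error given $\underline X$. This is a nonnegative polynomial of degree at most $2D$ in $\underline X$.

Take as independent variables the entries of $A$ and $B$, and the rows of $C$ in each layer. Each atom of each variable has probability at least $1/(4N)$. The function $h$ is a sum of functions of at most $6D$ of these variables. In a product orthonormal basis, it therefore involves at most $e^{cDL}$ basis functions $\varphi$, each bounded by $e^{cDL}$. Since $|\mathbb Eh\varphi|\le\|\varphi\|_\infty\mathbb Eh$, we obtain $\max h\le e^{cDL}\,\mathbb Eh$.

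For large $c_0$, an event of probability $e^{-c\Lambda}$ thus contributes at most half of $\mathbb Eh$. The supremum of $h$ over the class is consequently at least $\mathcal E/3$.

*Combining the bounds.* If $k\ge n_3$, then $\Phi=\Phi_1$. If $k<\Lambda$, then $\Phi\le\Lambda\Phi_1$. Otherwise $\Phi\le\Phi_1+\Phi_2$. So (11) and (12) give the claimed bound with $n\Phi$ in place of $\Psi$.

In (W) and (U), part (i) supplies the term $\Psi_0$, with the loss of one factor of $L$ shown in its proof. In (O), we have $F\le\Phi$ and $k\le Fk_0\le nF\sqrt{k_0}$, so $\Psi_0\le3n\Phi$. ∎

### D. Proof of Lemma 2

Fix an index $e_0$ in the first $n_0$ slices, and let $x=X_{e_0}$. Then $\mathbb Ex^2=r\rho\theta^2$. For a multiset $\alpha$ of indices, let $\chi_\alpha$ be the joint cumulant of $x$ and $(X_e)_{e\in\alpha}$.

By [15, Fact 1.1, Theorem 2.2 and Section 2.5], for fixed $S$, every degree-$D$ polynomial in $Y_S$ has mean squared error at least
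$$\mathbb Ex^2-\sum_{|\alpha|\le D,\ \operatorname{supp}\alpha\subseteq S}\chi_\alpha^2/\alpha! .$$
If $e_0\notin S$, apply their correlation bound to $\mathbb E[x\mid X_S]$, which has the same correlations and cumulants. Averaging over $S$, it suffices to show
$$\sum_{|\alpha|\le D}\gamma^{|\operatorname{supp}\alpha|}\,\frac{\chi_\alpha^2}{r\rho\theta^2}\le\frac13 .\tag{13}$$

The empty multiset contributes zero. Otherwise, list $e_0$ followed by the elements of $\alpha$. Suppose the list has length $t$ and contains $u$ distinct entries. Let it use $d_1$ row indices, $d_2$ column indices and $d_3$ slices.

Cumulants add over independent layers. They vanish whenever their arguments split into two independent nonempty groups.

*Size of a cumulant.* Write one layer as $\theta\sum_fA_{if}B_{jf}\,\epsilon_l\mathbf 1\{z_l=f\}$. Expand its cumulant over assignments of labels $f$ to the $t$ positions. Each assignment defines a bipartite graph on the slices and labels it uses. If this graph is disconnected, the term vanishes by independence.

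If the graph is connected and uses $y$ labels, it has at least $d_3+y-1$ distinct edges. Every product of moments in the moment–cumulant formula is then at most $\theta^tq^{d_3+y-1}$ in absolute value. The coefficients of that formula have absolute sum at most $t^t$. There are at most $t^t$ partitions of the positions by label, and a partition with $y$ parts has at most $F_0^y$ labelings. Since $F_0q=\rho\le1$,
$$|\chi_\alpha|\le t^{2t}\,\theta^t\,r\rho\,q^{d_3-1}.\tag{14}$$

*Which cumulants vanish.* Suppose $u\ge2$. Call a distinct entry *loose* if its row index or its column index occurs in no other distinct entry. Let $\ell$ be the number of loose entries. Then $d_1,d_2\le(u+\ell)/2$.

A loose entry has a row of $A$ or $B$ to itself. In one layer, the loose entries therefore equal $\theta|\epsilon_l|\,\omega_e$. Here the $\omega_e$ are independent uniform signs, independent also of the other entries and of $(\epsilon,z)$. If $\chi_\alpha\ne0$, this has three consequences.

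1. Each loose entry has even multiplicity, so $t\ge u+\ell$.
2. If $\rho=1$, then $\ell=0$, since a loose entry would be independent of the rest.
3. If $d_3\ge2$, each slice contains at least two entries that are not loose, so $d_3\le(u-\ell)/2$.

For the third, suppose a slice contains at most one entry that is not loose. The sign of $\epsilon_l$ randomizes that entry. All listed entries of the slice are then $\theta|\epsilon_l|$ times independent signs, and so are independent of the other slices.

*Counting.* A pattern records which positions share a row, a column or a slice. There are at most $t^{3t}$ patterns. Each is realized by at most $n_1^{d_1-1}n_2^{d_2-1}n_0^{d_3-1}$ lists beginning with $e_0$. Also $|\operatorname{supp}\alpha|\ge u-1$. By (14), a pattern with $u\ge2$ contributes at most $t^{4t}\beta$ to (13), where
$$\beta=r\rho\,\gamma^{u-1}\theta^{2(t-1)}n^{u+\ell-2}w^{d_3-1}.$$

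If $\ell<u$, then $d_3-1\le(u-\ell-1)/2$. Using $r\rho\le n$,
$$\beta\le(\gamma\theta^2n\sqrt w)^{u-\ell-1}(\gamma\theta^4n^2)^{\ell}\,\theta^{2(t-u-\ell)}\le\delta^{t-1}.$$
If $\ell=u$, then $d_3=1$, $\rho<1$ and $r=1$. Hence
$$\beta\le(\gamma\theta^4n^2)^{u-1}\theta^{2(t-2u+1)}\le\delta^{t-1}.$$
Finally, if $u=1$, then $\alpha$ consists of copies of $e_0$. Its contribution is at most $t^{4t}\gamma r\rho\,\theta^{2(t-1)}\le t^{4t}\delta^{t-1}$.

The left side of (13) is therefore at most
$$\sum_{t=2}^{D+1}t^{7t}\delta^{t-1}\le\sum_{t\ge2}\big((D+1)^{14}\delta\big)^{t-1}=\frac13 .\qquad∎$$

### E. Proof of Corollary 1

Since $k\ge n_3$, we have $\Phi=\min\{k,F\sqrt{n_3}\}\ge F$. Hence $\Psi\le k+3n\Phi$, and Theorem 1 gives the first claim. For the second, $\Psi/\Psi_0=1+n\Phi/(2nF+k)$. The last fraction is within a factor 3 of $\min\{\Phi/F,\,n\Phi/k\}$, which is the stated minimum. ∎
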